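# Identifiability of asymmetric circular distributions from a subset of their trigonometric moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard proof that sine-skewed circular distributions are identifiable uses trigonometric moments of unbounded order, along a subsequence that depends on the parameters. We ask which sets of orders, fixed in advance, are enough. The sine-skewed von Mises family is identified exactly by the sets with greatest common divisor one that have at least three elements, or two elements differing by at most two. We also determine all identifying sets for the sine-skewed wrapped Cauchy family, for the Abe–Ley cylindrical family, and for finite mixtures of these distributions and of Möbius transformed cardioid distributions. For mixtures, the answer depends only on which residue classes the set meets. Finally, a mixture of $k$ sine-skewed von Mises distributions with distinct transcendental concentrations is identified by $O(k^2)$ moments, however large and scattered their orders are, subject to a coprimality condition.

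## 1 Introduction

A circular distribution is determined by its trigonometric moments, but often only some of them are available. A moment estimator uses finitely many. When an angle is observed with an independent error of known law, the data determine only the moments at whose orders the characteristic function of the error does not vanish. In both situations we need to know whether the available moments still determine the model.

Existing results use the whole sequence. Teicher (1963) separates the components of a mixture by the behaviour of a transform at infinity, and Holzmann et al. (2004) apply this idea to symmetric circular distributions. For the sine-skewed distributions of Abe and Pewsey (2011), the ratios of moments oscillate. Miyata et al. (2019) overcome this by simultaneous Diophantine approximation. They prove the identifiability of the sine-skewed von Mises (SSvM) and sine-skewed wrapped Cauchy (SSWC) families, of the Möbius transformed cardioid (MTC) family of Wang and Shimizu (2012), and of two cylindrical families. Miyata et al. (2024) treat further skewing functions.

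The subsequence used by Miyata et al. (2019) is chosen after the two competing parameter values are given. In this paper, the set of orders is given first. The answer is then not a matter of counting equations. For example, the moments of orders $\{1,3\}$ identify the SSvM family, as do those of orders $\{6,10,15\}$, but those of orders $\{1,4\}$ do not. Indeed, take skewness $\lambda=1$, concentration $\kappa=1/\sqrt5$ and location $\mu=-\arctan\sqrt5$. Because $(1+\mathrm i\sqrt5)^4=-4(1+4\mathrm i\sqrt5)$, formula (2) below shows that the first and fourth moments are real. They are therefore shared with the mirror image of the distribution.

With three orders, two things must be proved: any three mean resultant lengths determine the concentration, and the mirror ambiguity cannot occur. For the first, we regard Bessel functions as functions of the squared order, as in Hartman and Watson (1974). The second is an arithmetic statement. For mixtures, we use the Skolem–Mahler–Lech theorem of Bell (2006), whose method Bell et al. (2012) applied to recurrences with polynomial coefficients. That theorem gives no uniform bound on the number of coincidences. We obtain one by differentiating with respect to a transcendental concentration. The Wronskian count is in the spirit of Bombieri et al. (2001), and the comparison of Bessel equations with different arguments goes back to Siegel (1929).

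Section 2 states the arithmetic theorem and then treats circular distributions, finite mixtures and cylindrical distributions. Section 3 lists what remains open. The proofs are in Appendix A, and Appendix B derives an integral formula for Bessel functions.

## 2 Main results

Let $\varphi_p(F)=\int e^{\mathrm ip\theta}\,dF(\theta)$, and let $S$ be a non-empty set of positive integers. We say that $S$ *identifies* a family $\mathcal F$ if any $F_1,F_2\in\mathcal F$ with $\varphi_p(F_1)=\varphi_p(F_2)$ for all $p\in S$ are equal.

The following theorem controls the mirror ambiguity.

**Theorem 1.** *For any non-zero complex numbers $z$ and $\gamma$, at most two positive integers $n$ satisfy*
$$z^n(1-\gamma n)=1+\gamma n. \tag{1}$$

*Remark 1.* For $z=e^{2\mathrm i\alpha}$ and $\gamma=\mathrm ic$, equation (1) reads $\tan n\alpha=cn$. When one solution is $n=1$, this is the equation $\tan n\alpha=n\tan\alpha$ from billiards. Gutkin (2012) raised the question of its common roots for different $n$. Cyr (2012) proved that its roots in $(0,\pi/2)$ are not rational multiples of $\pi$, and Step 2 of our proof is an analogue of that result. Here we need arbitrary triples of solutions. The example in Section 1 shows that two solutions can occur.

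### 2.1 Application to circular distributions

The SSvM density is
$$\frac{e^{\kappa\cos(\theta-\mu)}}{2\pi I_0(\kappa)}\{1+\lambda\sin(\theta-\mu)\},\qquad \mu\in[0,2\pi),\quad \kappa>0,\quad |\lambda|\le1 ,$$
where $I_\nu$ is the modified Bessel function. With $A_p(\kappa)=I_p(\kappa)/I_0(\kappa)$, its moments are
$$\varphi_p=e^{\mathrm ip\mu}(1+\mathrm icp)A_p(\kappa),\qquad c=\lambda/\kappa. \tag{2}$$

**Theorem 2.** *The set $S$ identifies the SSvM family if and only if $\gcd S=1$ and either $|S|\ge3$, or $S=\{p,q\}$ with $q-p\in\{1,2\}$.*

The SSWC density has the wrapped Cauchy base with concentration $\rho\in(0,1)$. For $p\ge1$,
$$\varphi_p=(1+\mathrm ic)\rho^pe^{\mathrm ip\mu},\qquad c=\lambda(\rho^{-1}-\rho)/2. \tag{3}$$

**Proposition 3.** *The set $S$ identifies the SSWC family if and only if $|S|\ge2$, $\gcd S=1$ and $\gcd\{p-q: p,q\in S\}\le2$.*

Thus $\{1,4,7\}$ identifies the SSvM family, whereas the whole progression $\{1,4,7,\dots\}$ does not identify the SSWC family.

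### 2.2 Application to finite mixtures

We also allow MTC components, whose moments are
$$\varphi_p=(1+\gamma p)\rho^pe^{\mathrm ip\mu},\qquad \gamma=\bar\rho(\rho^{-1}-\rho)e^{\mathrm i\xi}, \tag{4}$$
where $0<\rho<1$, $0<\bar\rho\le1/2$ and $\xi\in[0,2\pi)$. Formulas (2)–(4) can be found in Miyata et al. (2019, Section 2.1). A *residue class* is a set $a+d\mathbb Z$ with $a\in\mathbb Z$ and $d\ge1$.

**Theorem 4.**

*(a) The set $S$ identifies the finite mixtures of SSvM distributions if and only if $S\cup(-S)$ meets every residue class. The same criterion holds for finite mixtures of von Mises distributions.*

*(b) The set $S$ identifies the finite mixtures of SSWC distributions if and only if $S$ meets every residue class. The same criterion holds for finite mixtures of MTC distributions, and for finite mixtures of all three types together.*

For example, the very sparse set $\{n!+n:n\ge1\}$ identifies all these classes, and the set of squarefree integers identifies none. The set $\{p:p\not\equiv2 \pmod 3\}$ satisfies (a) but not (b).

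Next, we bound the number of moments needed when the number of components is bounded. The *$\kappa$-part* of an SSvM mixture is the weighted sum of its components with concentration $\kappa$. It is zero if there are none.

**Theorem 5.** *Let $F_1$ and $F_2$ be SSvM mixtures with $n$ components in total, and let $\kappa$ be transcendental. Among the positive integers $p$ with $\varphi_p(F_1)=\varphi_p(F_2)$, there are at most $2n(4n+1)$ for which the $\kappa$-parts of $F_1$ and $F_2$ have different $p$th moments.*

Nothing is assumed about the other concentrations, or about the weights, locations and skewness parameters.

**Proposition 6.** *Let $F_1$ be a mixture, with positive weights, of $k$ SSvM distributions whose concentrations are distinct and transcendental. Suppose that, for every prime $\ell$, at least $32k^2+4k+3$ elements of $S$ are not divisible by $\ell$. Then $F_1$ is the only mixture of at most $k$ SSvM distributions with the moments $\varphi_p(F_1)$, $p\in S$.*

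In particular, any $32k^2+4k+4$ prime orders suffice. The excluded values of the concentration form a countable set that does not depend on $S$.

### 2.3 Application to cylindrical distributions

The density of Abe and Ley (2017) is
$$f(\theta,x)=\frac{\alpha\beta^\alpha x^{\alpha-1}}{2\pi\cosh\kappa}\{1+\lambda\sin(\theta-\mu)\}\exp\left[-(\beta x)^\alpha\{1-\tanh\kappa\cos(\theta-\mu)\}\right],\quad x>0,$$
with $\alpha,\beta,\kappa>0$ and $|\lambda|\le1$. Put $m_p(x)=\int e^{\mathrm ip\theta}f(\theta,x)\,d\theta$. We say that $S$ identifies a cylindrical family if the marginal density $m_0$ and the functions $m_p$, $p\in S$, determine its members.

**Proposition 7.** *The set $S$ identifies the Abe–Ley family if and only if $\gcd S=1$. It identifies the finite mixtures of this family if and only if $S\cup(-S)$ meets every residue class.*

## 3 Concluding Remarks

We have determined all identifying sets for the SSvM, SSWC and Abe–Ley families and for their finite mixtures. For the MTC family we have done so only for mixtures. A single MTC distribution leads to the equation $z^n(1+\gamma'n)=1+\gamma n$, which is more general than (1), and we do not know its largest possible number of non-trivial solutions.

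The result for a fixed number of components is partial. Transcendence is essential to our proof of Theorem 5, and we do not know whether a bound depending only on $n$ holds for algebraic $\kappa$. Nor do we claim that the quadratic order of the bound is optimal.

## A Proofs

For integers $0<p<q$, put
$$g(c)=q\arctan(pc)-p\arctan(qc).$$
Because $g'(c)>0$ for $c\ne0$, this is an odd increasing bijection from $\mathbb R$ onto $(-(q-p)\pi/2,\,(q-p)\pi/2)$.

**Proof of Theorem 1.** Suppose that $p<q<r$ satisfy (1). Replacing $(z,\gamma)$ by $(z^d,d\gamma)$ with $d=\gcd(p,q,r)$, we may assume $\gcd(p,q,r)=1$. For $n\in\{p,q,r\}$, equation (1) gives $1\pm\gamma n\ne0$, $z^n\ne\pm1$ and
$$\gamma n=\frac{z^n-1}{z^n+1}. \tag{5}$$
Eliminating $\gamma$ gives, for $m<n$ in $\{p,q,r\}$,
$$(n+m)(z^m-z^n)=(n-m)(1-z^{m+n}). \tag{6}$$
Hence $z$ is algebraic, of degree $D$ say. Each conjugate $\tilde z$ satisfies the same equations with the corresponding conjugate $\tilde\gamma$. Moreover, $\tilde\gamma$ determines $\tilde z^p,\tilde z^q,\tilde z^r$, and therefore $\tilde z$.

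*Step 1. All complex conjugates of $z$ have modulus one, and $2\le D\le q-p-1$.* Put $b=\log|\tilde z|$. Taking absolute values in (1) gives
$$\tanh(bn)=\frac{2n\operatorname{Re}\tilde\gamma}{1+|\tilde\gamma|^2n^2}\qquad(n=p,q,r).$$
If $b\ne0$, the strictly concave function
$$s\mapsto b\sqrt s\coth(b\sqrt s)=1+2\sum_{j\ge1}\frac{b^2s}{b^2s+j^2\pi^2}$$
agrees with an affine function at $p^2,q^2,r^2$, which is impossible. So $|\tilde z|=1$, and $\tilde\gamma=\mathrm ic$ with $c$ real and non-zero.

Now $\tilde z^n=e^{2\mathrm i\arctan(nc)}$ for $n=p,q$, and $(\tilde z^p)^q=(\tilde z^q)^p$ gives $g(c)\in\pi\mathbb Z\setminus\{0\}$. At most $q-p-1$ values of $c$ have this property, so $D\le q-p-1$. Since $z$ is not real, $D\ge2$. In particular, $q\ge4$.

*Step 2. The number $z$ is not a root of unity.* For a prime $\ell$, let $v$ be the valuation on $\overline{\mathbb Q}_\ell$ with $v(\ell)=1$. If $\zeta\ne1$ is a root of unity, then $v(1-\zeta)$ equals $1/\{\ell^{j-1}(\ell-1)\}$ when $\zeta$ has order $\ell^j$, and is zero when its order is not a power of $\ell$. For $\zeta\ne\pm1$, the valuation of $(\zeta-1)/(\zeta+1)$ is therefore zero if $\ell=2$, and at most $1/(\ell-1)$ in absolute value if $\ell$ is odd.

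Suppose that $z$ is a root of unity. By (5), the integers $v(q/p)$ and $v(r/p)$ vanish for $\ell\ne3$ and lie in $\{-1,0,1\}$ for $\ell=3$. This forces $q/p=r/p=3$, a contradiction.

*Step 3. We have $r>2^q$.* By Steps 1 and 2 and Kronecker's theorem, $1/z$ is not an algebraic integer. So for some prime $\ell$ there is a conjugate in $\overline{\mathbb Q}_\ell$, which we again call $z$, with $v(z)>0$. By (5), $v(p)=v(q)=v(r)=-v(\gamma)$, and hence $\ell\nmid pqr$. By (6),
$$z^m\,\frac{r+m}{r-m}=\frac{1-z^{m+r}}{1-z^{r-m}}\equiv1\qquad(m=p,q), \tag{7}$$
where congruences are modulo the maximal ideal.

Let $\tilde z$ be any conjugate of $z$ over $\mathbb Q_\ell$. It has the same valuation, so it also satisfies (7). Thus $u=\tilde z/z$ has $u^p\equiv u^q\equiv1$, and so $w=u^{\gcd(p,q)}\equiv1$. Because $\ell\nmid pq$, we get $v(u^p-1)=v(u^q-1)=v(w-1)$. From (5),
$$v(\tilde\gamma-\gamma)=v\left(\frac{2z^n(u^n-1)}{n(z^n+1)(\tilde z^n+1)}\right)=v(2)+nv(z)+v(w-1)$$
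for both $n=p$ and $n=q$. This is possible only if $w=1$. Then $\tilde\gamma=\gamma$ and $\tilde z=z$.

Consequently $z\in\mathbb Q_\ell$, and $v(z)\ge1$. Now (7) with $m=q$ gives $v(r-q)\ge q$, so $r>2^q$.

*Step 4. An upper bound for $r$.* Let $h$ be the absolute logarithmic Weil height. Since $1/z$ is not an algebraic integer, $h(z)\ge(\log2)/D$. Equation (6) gives
$$z^r=\frac{(r+p)z^p-(r-p)}{(r+p)-(r-p)z^p}.$$
The numerator and denominator are bounded by $\max(1,|z^p|)$ at each finite place, and by $2r$ times this at each infinite place. Hence $rh(z)\le ph(z)+\log(2r)$.

Put $L=\log_2r$, so that $L>q\ge4$. Then $r-p\le D(L+1)$, and
$$r\le p+(q-p-1)(L+1)\le1+(q-2)(L+1)<L^2\le2^L=r.$$
This contradiction proves the theorem. $\square$

The proof of Theorem 2 uses the following formula, derived in Appendix B. For $0<\kappa<\kappa'$ there is a positive increasing function $\eta$ on $(0,\infty)$ such that
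$$\log\frac{A_p(\kappa')}{A_p(\kappa)}=p^2\int_0^\infty\frac{\eta(t)}{t(t+p^2)}\,dt\qquad(p>0). \tag{8}$$
In particular, $A_p$ is strictly increasing.

**Lemma 8.** *Let $\kappa,\kappa'>0$ and $c,c'\in\mathbb R$. If $(1+c^2p^2)A_p(\kappa)^2=(1+c'^2p^2)A_p(\kappa')^2$ for three distinct positive integers $p$, then $\kappa=\kappa'$ and $c'=\pm c$.*

**Proof.** It suffices to exclude $\kappa<\kappa'$. In that case $c^2>c'^2$. Put $a=c^{-2}$ and $b=c'^{-2}\le\infty$. Then
$$\frac12\log\frac{1+c^2p^2}{1+c'^2p^2}=\frac{p^2}2\int_a^b\frac{dt}{t(t+p^2)}.$$
Let $\psi=\eta-\frac12\mathbf 1_{(a,b)}$, and let $p_1,p_2,p_3$ be the three orders. By (8), $\int_0^\infty\psi(t)\{t(t+p_j^2)\}^{-1}dt=0$ for each $j$. By partial fractions,
$$\int_0^\infty\frac{\psi(t)R(t)}{t(t+p_1^2)(t+p_2^2)(t+p_3^2)}\,dt=0$$
for every polynomial $R$ of degree at most two.

Because $\eta$ is positive and increasing, $\{\psi<0\}$ is empty or an interval with left endpoint $a$. We can therefore choose $R$ so that $\psi R\ge0$ everywhere and $\psi R>0$ on $(0,a)$. The integral is then positive, a contradiction. $\square$

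**Proof of Theorem 2.** We first prove sufficiency. Let $\gcd S=1$, and suppose that $(\mu,\kappa,c)$ and $(\mu',\kappa',c')$ give the same moments on $S$.

If $|S|\ge3$, Lemma 8 gives $\kappa'=\kappa$ and $c'=\pm c$. If $c'=-c\ne0$, every $n\in S$ satisfies (1) with $z=e^{\mathrm i(\mu'-\mu)}$ and $\gamma=\mathrm ic$, contrary to Theorem 1. Hence $c'=c$.

If $S=\{p,q\}$ with $q-p\in\{1,2\}$, the argument of $\varphi_p^q/\varphi_q^p$ is $g(c)\in(-\pi,\pi)$. This determines $c$, and then $|\varphi_p|$ determines $\kappa$.

In both cases $e^{\mathrm in(\mu'-\mu)}=1$ for all $n\in S$, so $\mu'=\mu$.

We turn to necessity. If $d=\gcd S>1$, rotation by $2\pi/d$ preserves the moments on $S$ and changes $\varphi_1$. If $S=\{1\}$, a skewed member shares its first moment with a von Mises distribution, because $A_1$ maps onto $(0,1)$.

Finally, let $S=\{p,q\}$ with $\gcd(p,q)=1$ and $q-p\ge3$. Choose $c>0$ with $g(c)=\pi$, and put $w_n=(1+\mathrm icn)/(1-\mathrm icn)$. Then $w_p^q=w_q^p$. Take integers $a,b$ with $ap+bq=1$, and define $\mu$ by $e^{\mathrm i\mu}=w_p^aw_q^b$. Then $e^{\mathrm in\mu}=w_n$ for $n=p,q$. The parameter values $(\mu,\kappa,\lambda)=(0,1/c,1)$ and $(\mu,1/c,-1)$ therefore give the same moments on $S$. The two distributions differ, by the sufficiency part. $\square$

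**Proof of Proposition 3.** The conditions $\gcd S=1$ and $|S|\ge2$ are necessary, as in the preceding proof. Assume them, and let $d$ be the greatest common divisor of the differences. By (3), two members agree on $S$ exactly when
$$\zeta^p=\frac{1+\mathrm ic}{1+\mathrm ic'}\quad(p\in S),\qquad \zeta=\frac{\rho'}{\rho}e^{\mathrm i(\mu'-\mu)}.$$
This implies $\zeta^d=1$. If $d\le2$ and $\zeta\ne1$, then $\zeta=-1$ and every $p\in S$ is odd. This gives $1+\mathrm ic=-1-\mathrm ic'$, which is impossible. So $\zeta=1$ and $c=c'$.

If $d\ge3$, take $\zeta=e^{2\pi\mathrm i/d}$. For $p\in S$, the power $\zeta^p$ is a fixed primitive $d$th root of unity. It equals $(1+\mathrm ic)/(1-\mathrm ic)$ for some real $c\ne0$, and both $c$ and $c'=-c$ are admissible when $\rho$ is small. $\square$

**Proof of Theorem 4.** Put $\Delta(p)=\varphi_p(F_1)-\varphi_p(F_2)$ for two mixtures.

*Step 1. The zero set of $\Delta$ is eventually periodic.* We use the following theorem of Bell (2006); see also Bell et al. (2010, Theorem 1.3). If $\Phi$ is a polynomial automorphism of $\mathbb C^N$, $V$ is an algebraic subset and $\mathbf x$ is a point, then $\{p\ge0:\Phi^p(\mathbf x)\in V\}$ is the union of a finite set and finitely many infinite arithmetic progressions.

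By (2)–(4), $\Delta(p)$ is a polynomial in $p$, finitely many powers $z_i^p$ with $z_i\neq0$, and finitely many values $I_p(\kappa_j)$. By the Bessel recurrence, the points $(p,z_i^p,I_p(\kappa_j),I_{p+1}(\kappa_j))$ form an orbit of the automorphism
$$(t,x_i,u_j,v_j)\mapsto(t+1,\ z_ix_i,\ v_j,\ u_j-2(t+1)v_j/\kappa_j).$$
Hence there is a modulus $d$ such that, on each class modulo $d$, $\Delta$ either has finitely many zeros or vanishes for all large $p$.

*Step 2. Sufficiency.* Write $\Delta(p)=\sum_je_j(p)W_j(p)$. Here each $W_j$ is a finite linear combination of sequences $e^{\mathrm ip\mu}$, and the $e_j$ are distinct sequences of the forms $p\rho^p$, $\rho^p$, $pI_p(\kappa)$ and $I_p(\kappa)$. Since $I_p(\kappa)\sim(\kappa/2)^p/p!$, we can order them so that $e_{j+1}/e_j\to0$.

Suppose that $\Delta$ has infinitely many zeros in a class $C$ modulo $d$. By Step 1, $W_1(p)\to0$ as $p\to\infty$ in $C$. As in Miyata et al. (2019), simultaneous approximation gives integers $n_m\to\infty$ with $e^{\mathrm idn_m\mu}\to1$ for all locations $\mu$. For every $p\in C$, positive or not, it follows that $W_1(p)=\lim_m W_1(p+dn_m)=0$. By induction, every $W_j$ vanishes on $C$.

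A set that meets every residue class meets each one infinitely often, because a class contains arbitrarily many disjoint subclasses. Suppose that $\Delta$ vanishes on $S$. Under the condition in (b), all $W_j$ then vanish identically, so $F_1=F_2$.

For SSvM mixtures, the coefficients of each $W_j$ are all real or all purely imaginary. Hence $|W_j(-p)|=|W_j(p)|$, and it is enough that $S$ meet one of $C$ and $-C$ infinitely often, for each $C$. This follows from the condition in (a).

*Step 3. Necessity.* Suppose that the class $a+d\mathbb Z$ is missed by $S\cup(-S)$ in (a), or by $S$ in (b). Passing to a subclass, we may assume $0<a<d/2$. Let $\zeta=e^{2\pi\mathrm i/d}$. Take $d$ components with a common concentration, locations $2\pi j/d$ and weights $w_j$, and let $\varepsilon\ge0$ be small.

- For von Mises components, set $w_j=\{1+\varepsilon\cos(2\pi aj/d)\}/d$.
- For SSWC components, set $w_j(1+\mathrm ic_j)=(1+\varepsilon\zeta^{-aj})/d$.
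- For MTC components, set $w_j=1/d$ and $\gamma_j=\gamma+\varepsilon\zeta^{-aj}$, with a fixed small $\gamma\ne0$.

In the first case, $\varphi_p$ depends on $\varepsilon$ exactly when $p\equiv\pm a\pmod d$. In the other two, it does so exactly when $p\equiv a\pmod d$. Different values of $\varepsilon$ thus give different mixtures with the same moments on $S$. $\square$

To prove Theorem 5, we need a lemma on Bessel's equation. Let $\mathbb K$ be an algebraic closure of $\mathbb C(x)$, with the derivation $\partial=x\,d/dx$. Let $\nu$ be an indeterminate, and extend $\partial$ coefficientwise to $\widehat{\mathbb K}=\mathbb K((1/\nu))$. A *module* over $\mathbb K(\nu)$ or $\widehat{\mathbb K}$ will mean a finite-dimensional vector space with an additive operator $\partial$ satisfying the Leibniz rule. For non-zero $y\in\mathbb K$, put
$$\epsilon_y=\frac{\partial y}{y},\qquad B_\nu(y)=\begin{pmatrix}\nu&1\\y^2&-\nu\end{pmatrix}.$$
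For $\omega\in\mathbb K\nu+\nu^{-1}\mathbb K[[1/\nu]]$, let $E(y,\omega)$ be the module over $\widehat{\mathbb K}$ with a basis $\xi=(\xi_1,\xi_2)$ satisfying $\partial\xi=\omega\xi-\epsilon_y\,\xi B_0(y)$.

**Lemma 9.** *The module $E(x,\omega)$ is simple. If it is isomorphic to $E(y,\omega')$, then $y=\pm x$.*

**Proof.** *Step 1. Simplicity.* A one-dimensional submodule is spanned by $\xi\mathbf v$, where $\partial\mathbf v-B_0(x)\mathbf v$ is a multiple of $\mathbf v$. This excludes $\mathbf v=(0,1)^T$. For $\mathbf v=(1,s)^T$, it says that $\partial s+s^2=x^2$. Comparing leading terms shows that $s$ contains no positive power of $\nu$. Its constant term $s_0$ is then an algebraic function satisfying the same equation.

Locally $s_0=\partial f/f$, where $f=aI_0+bK_0$ solves the modified Bessel equation $\partial^2f=x^2f$. Continuation around $x=0$ replaces $a$ by $a-2\pi\mathrm ib$. Since $s_0$ has finitely many branches, $b=0$. But $xI_0'/I_0$ has infinitely many poles, so it is not algebraic.

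*Step 2. Removal of $\nu$.* Suppose that the two modules are isomorphic, and write $\epsilon=\epsilon_y$. Then $y$ is not constant, because $E(y,\omega')$ is not simple when $\epsilon=0$. The matrix $\widehat G$ of the isomorphism satisfies
$$\partial\widehat G=(\omega-\omega')\widehat G+\epsilon B_0(y)\widehat G-\widehat GB_0(x).$$
After multiplying by a power of $\nu$, we have $\widehat G=G+O(1/\nu)$ with $G\ne0$ a matrix over $\mathbb K$. The coefficient of $\nu$ shows that $\omega-\omega'=O(1/\nu)$. The constant term then gives
$$\partial G=\epsilon B_0(y)G-GB_0(x). \tag{9}$$
The kernel of $G$ is stable under $\partial-B_0(x)$, so $G$ is invertible by Step 1.

Choose a compact Riemann surface on which $x$, $y$ and $G$ are meromorphic. Let $Y(t)$ be the matrix with rows $(I_0(t),K_0(t))$ and $(tI_0'(t),tK_0'(t))$. Its determinant is $-1$. By (9), locally
$$G=Y(y)\,C\,Y(x)^{-1} \tag{10}$$
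with $C$ constant and invertible. Hence $\det G$ is constant, and the entry $G_{12}$ is bilinear in the first rows of $Y(x)$ and $Y(y)$.

*Step 3. We have $G_{12}=0$.* We use the standard asymptotics for bounded $\arg t$. As $t\to0$, $Y(t)$ grows at most logarithmically. As $t\to\infty$, its first row has norm comparable to $|t|^{-1/2}e^{|\operatorname{Re}t|}$, and its second row is $O(|t|^{1/2}e^{|\operatorname{Re}t|})$.

At a point where $x$ and $y$ are finite, (10) shows that $G$ grows more slowly than any pole, so it is holomorphic there. Also, $x$ and $y$ have the same set of poles. Otherwise, along a suitable path, one of $Y(x)$ and $Y(y)$ would grow exponentially and the other at most logarithmically, contrary to (10).

Approach a common pole along a path on which $x$ is purely imaginary. There $Y(x)$ grows at most polynomially, and by (10) so does $Y(y)$. Hence $\operatorname{Re}y=O(\log|x|)$. Along the path, $\operatorname{Re}y$ is a convergent Puiseux series in $1/|x|$, so it is bounded. The first rows of $Y(x)$ and $Y(y)$ therefore tend to zero. Thus $G_{12}$ is holomorphic on the whole surface and has a zero, which proves $G_{12}=0$.

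*Step 4. Conclusion.* Equation (9) now gives
$$G_{11}=\epsilon G_{22},\qquad \partial G_{22}=-G_{21},\qquad \partial G_{21}=\epsilon y^2G_{11}-x^2G_{22}.$$
The function $\epsilon=(dy/y)/(dx/x)$ is finite at the common poles, and $\epsilon=G_{11}^2/\det G$ is finite elsewhere. So $\epsilon$, $G_{11}$ and $G_{22}$ are non-zero constants. It follows that $G_{21}=0$ and $\epsilon^2y^2=x^2$. Then $y/x$ is constant, so $\epsilon=1$ and $y=\pm x$. $\square$

**Proof of Theorem 5.** By (2), the difference of the $p$th moments has the form
$$\Delta(p)=\sum_{j=1}^n(a_j+b_jp)z_j^pI_p(\kappa_j),\qquad z_j\ne0.$$
Let $\Delta_\kappa(p)$ be the sum of the terms with $\kappa_j=\kappa$.

*Step 1. A differential system.* The fields $\mathbb C$ and $\mathbb K$ are algebraically closed and have the same transcendence degree over $\mathbb Q$. Since $\kappa$ is transcendental, there is a field isomorphism $\mathbb C\to\mathbb K$ sending $\kappa$ to $x$. We transport all numbers by it and keep their names, except that the image of $\kappa_j$ is called $y_j$. As concentrations are positive, $y_j\ne\pm x$ when $\kappa_j\ne\kappa$.

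Let $\mathbf u_{j,p}\in\mathbb K^2$ be the image of $(I_p(\kappa_j),\kappa_jI_{p+1}(\kappa_j))^T$. The isomorphism preserves the Bessel recurrence, so
$$\mathbf u_{j,p+1}=R_p(y_j)\mathbf u_{j,p},\qquad R_p(y)=\begin{pmatrix}0&1/y\\y&-2(p+1)/y\end{pmatrix}.$$
Direct multiplication shows that $y\,dR_p/dy=B_{p+1}R_p-R_pB_p$. Hence $X_j(p)=z_j^pR_{p-1}(y_j)\cdots R_0(y_j)$ satisfies
$$\partial X_j=p\,\frac{\partial z_j}{z_j}X_j+\epsilon_{y_j}\{B_p(y_j)X_j-X_jB_0(y_j)\}. \tag{11}$$
The $j$th term of $\Delta(p)$ is the first entry of $(a_j+b_jp)X_j(p)\mathbf u_{j,0}$.

Let $M_j$ be the module over $\mathbb K(\nu)$ whose basis is the four entries of a symbolic matrix $X_j$, with $\partial$ given by (11) with $\nu$ in place of $p$. Write $\bigoplus_jM_j=M'\oplus M''$, where $M'$ collects the indices with $y_j=x$. The expressions for $\Delta$ and $\Delta_\kappa$ define an element $\delta$ of this module and its projection $\delta_\kappa$ to $M'$.

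*Step 2. The modules $M'$ and $M''$ have no common composition factor.* It suffices to prove this after extending scalars to $\widehat{\mathbb K}$. Fix $j$ and omit it from the notation. The equation
$$\partial t=\epsilon_y(2\nu t+y^2t^2-1)$$
has a solution $t\in\nu^{-1}\mathbb K[[1/\nu]]$. Its coefficients are found recursively if $\epsilon_y\ne0$, and $t=0$ works otherwise. By (11), the entries of the row $(1,t)X$ span a submodule $E(y,\omega_+)$ with quotient $E(y,\omega_-)$, where
$$\omega_\pm=\nu\,\partial z/z\pm\epsilon_y(\nu+y^2t).$$
By Lemma 9, all composition factors of $M'$ are two-dimensional modules $E(x,\omega)$. A two-dimensional composition factor of $M''$ is some $E(y_j,\omega')$ with $y_j\ne\pm x$. These are not isomorphic, again by Lemma 9.

*Step 3. Counting the exceptions.* Let $N$ be the submodule generated by $\delta$, with projections $N'$ and $N''$. The modules $N'/(N\cap M')$ and $N''/(N\cap M'')$ are isomorphic, so both vanish by Step 2. Hence $\delta_\kappa\in N$.

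Let $r=\dim N\le4n$. The elements $\delta,\partial\delta,\dots,\partial^{r-1}\delta$ form a basis of $N$. By (11), the coordinates of $\partial^i\delta$ are polynomials in $\nu$ of degree at most $i+1$. Cramer's rule gives
$$W(\nu)\,\delta_\kappa=\sum_{i=0}^{r-1}C_i(\nu)\,\partial^i\delta,$$
where the $C_i$ are polynomials and $W$ is a non-zero $r\times r$ minor. Thus $\deg W\le1+\dots+r\le2n(4n+1)$.

Substitute $\nu=p$ and $X_j=X_j(p)$. By (11), this substitution commutes with $\partial$, so
$$W(p)\Delta_\kappa(p)=\sum_iC_i(p)\,\partial^i\Delta(p).$$
If $\Delta(p)=0$, the right side vanishes. Therefore $\Delta_\kappa(p)=0$ unless $p$ is a root of $W$. $\square$

**Proof of Proposition 6.** Let $F_2$ have at most $k$ components and the same moments on $S$ as $F_1$. Apply Theorem 5, with $n\le2k$, to each concentration $\kappa_j$ of $F_1$. The $\kappa_j$-parts have equal moments on a set $S_j$ obtained by removing at most $32k^2+4k$ elements from $S$. By hypothesis, $|S_j|\ge3$ and $\gcd S_j=1$.

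The moments (2) never vanish, so each $\kappa_j$ occurs in $F_2$. There are $k$ of them, so each occurs exactly once and $F_2$ has no other component. With primes denoting its parameters,
$$w_j(1+\mathrm ic_jp)e^{\mathrm ip\mu_j}=w_j'(1+\mathrm ic_j'p)e^{\mathrm ip\mu_j'}\qquad(p\in S_j).$$
Comparing squared absolute values at two orders gives $w_j=w_j'$. Theorem 2 then shows that the components coincide. $\square$

**Proof of Proposition 7.** Given $X=x$, the angle is SSvM with concentration $y=(\beta x)^\alpha\tanh\kappa$. As $x\to0$,
$$m_0(x)=\frac{\alpha\beta^\alpha}{\cosh\kappa}x^{\alpha-1}\{1-\beta^\alpha x^\alpha+O(x^{2\alpha})\},$$
so $m_0$ determines $\alpha$, $\beta$ and $\kappa$. By (2), $m_p$ then determines $e^{\mathrm ip\mu}(1+\mathrm ip\lambda/y)$ for all $y>0$, and hence $e^{\mathrm ip\mu}$ and $\lambda$. Thus $\gcd S=1$ is sufficient. It is necessary by rotation.

For a finite mixture, each conditional distribution is a finite SSvM mixture, so sufficiency follows from Theorem 4(a). For necessity, take rotated copies of one Abe–Ley density, with the weights used for von Mises components in Step 3 of the proof of Theorem 4. Then $m_p$ depends on $\varepsilon$ exactly when $p\equiv\pm a\pmod d$. $\square$

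## B Derivation of the integral formula (8)

Fix $x>0$, and write
$$I_\nu(x)=\frac{(x/2)^\nu}{\Gamma(\nu+1)}H(\nu,x),\qquad H(\nu,x)=\sum_{j\ge0}\frac{(x^2/4)^j}{j!\,(\nu+1)\cdots(\nu+j)},$$
where $\nu$ is now a complex variable. The function $u(y)=e^{\nu y}H(\nu,e^y)$ satisfies $u''=(e^{2y}+\nu^2)u$. If $\operatorname{Re}\nu>0$, then
$$u'(y)\overline{u(y)}=\int_{-\infty}^y\left\{|u'(t)|^2+(e^{2t}+\nu^2)|u(t)|^2\right\}dt\ne0,$$
because $\nu^2\notin(-\infty,0]$. If $\nu=\mathrm i\tau$ with $\tau$ real, then $\operatorname{Im}(u'\bar u)$ is constant, and letting $y\to-\infty$ shows that it equals $\tau$. Also $H(0,x)>0$. So $H(\nu,x)$ has no zero with $\operatorname{Re}\nu\ge0$.

It follows that $Q(\nu,x)=xI_\nu'(x)/I_\nu(x)$ is holomorphic near that half-plane and equals $\nu+O(1)$ in it. Moreover,
$$\operatorname{Im}Q(\mathrm i\tau,x)=\frac{\tau}{|H(\mathrm i\tau,x)|^2}.$$
The product formula for Bessel functions (Watson 1944, §5.41) gives
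$$|H(\mathrm i\tau,x)|^2=\sum_{j\ge0}\binom{2j}{j}\frac{(x^2/4)^j}{(1^2+\tau^2)\cdots(j^2+\tau^2)},$$
which decreases in $\tau>0$. Hence $\operatorname{Im}Q(\mathrm i\tau,x)$ is positive and increasing in $\tau>0$.

The function $\{Q(\sqrt s,x)-Q(0,x)\}/s$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and is $O(|s|^{-1/2})$ at both $0$ and $\infty$. Cauchy's formula on a keyhole contour gives, for $s>0$,
$$Q(\sqrt s,x)-Q(0,x)=\frac s\pi\int_0^\infty\frac{\operatorname{Im}Q(\mathrm i\sqrt t,x)}{t(t+s)}\,dt.$$
For $s=p^2$, the left side is $x\,(d/dx)\log A_p(x)$. Integrating against $dx/x$ from $\kappa$ to $\kappa'$ yields (8), with the positive increasing function
$$\eta(t)=\frac1\pi\int_\kappa^{\kappa'}\operatorname{Im}Q(\mathrm i\sqrt t,x)\,\frac{dx}x .$$
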